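# A Sharp Threshold for Exact Convex Training of ReLU Neural Networks on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a two-layer ReLU network with weight decay can be trained to exact global optimality on $n$ Gaussian inputs in dimension $d$. For labels independent of the inputs we find an explicit threshold $d^*$, asymptotic to $n\log n$ for balanced signs and small weight decay. Above it, the global optimum has at most two neurons, and a small convex program computes and certifies it. Below it, for sign labels and weight decay a fixed fraction of its maximal value, one neuron of each sign no longer suffices. The threshold is also computational: for two-valued positive labels, no polynomial-time lower bound is exact below it, under a hardness assumption for the spiked Wishart model. Finally, when the labels may depend on the inputs, exact training is NP-hard on Gaussian data at every polynomial aspect ratio.

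## 1. Introduction

Training a ReLU network is NP-hard in the worst case (Boob et al., 2022), but the hard instances have carefully arranged inputs. One may hope that random inputs remove the difficulty.

Convex reformulations make this hope precise. Pilanci & Ergen (2020) rewrote two-layer training with weight decay as a convex program with exponentially many variables. Kim & Pilanci (2024) showed that on Gaussian data with $n\asymp d$, a small random part of that program is within a factor $O(\sqrt{\log n})$ of the optimum. This leaves open whether any loss is necessary. When does Gaussian data allow a tractable convex program to be *exact*?

We obtain the following answers.

- A convex program with two neurons is exact once $d$ exceeds an explicit threshold $d^*$, of order $n\log n$ for sign labels. Its optimality can be verified in polynomial time.
- The constant in $d^*$ is sharp. Below it the optimal neurons split. For two-valued positive labels, an average-case assumption then rules out every exact polynomial-time certificate.
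- With arbitrary labels, as in the setting of Kim and Pilanci, exact training is NP-hard even though the inputs are Gaussian.

Section 2 states the results. Section 3 analyzes the two-neuron program, and Section 4 treats the regime below the threshold. Section 5 lists what remains open. Proofs are in the appendices.

### 1.1 Prior and Related Work

**Exactly solvable training problems:** Optima with two neurons are known for whitened or orthogonal inputs (Ergen & Pilanci, 2021; Boursier et al., 2022) and for orthogonally separable data (Phuong & Lampert, 2021; Wang & Pilanci, 2023). Large Gaussian datasets with independent labels satisfy neither condition. Frei et al. (2023) obtain rank-two solutions for leaky ReLU classifiers on nearly orthogonal data, which requires $d\gtrsim n^2$ for Gaussian inputs. Wang et al. (2022) prove exact recovery when the labels come from a simple planted network.

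**Thresholds at $n\log n$:** For linear classifiers, every point becomes a support vector at $d\sim2n\log n$ (Ardeshir et al., 2021). Our threshold also comes from the extreme value of a leave-one-out prediction. There the problem is convex on both sides of the threshold, whereas here its complexity changes.

**Hardness:** Wang & Pilanci (2023) relate weight-decay training to MAX-CUT using worst-case inputs. The lower bounds we know for Gaussian inputs, such as that of Diakonikolas et al. (2023), rest on average-case or cryptographic assumptions. Our certification bound uses the quiet planting method of Bandeira et al. (2020; 2021a) and adapts their gap for nonnegative PCA (Bandeira et al., 2021b). The new step is to locate such a problem inside an ordinary Gaussian training set.

## 2. Main Results

### 2.1 Preliminaries

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, let $y\in\mathbb R^n$, and let $\beta>0$. After balancing the two layers, training with weight decay is
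$$p^*=\min_{m,\ w_j\in\mathbb R^d,\ \epsilon_j=\pm1}\ \mathcal L,\qquad \mathcal L=\tfrac12\|\hat y-y\|^2+\beta\sum_{j=1}^m\|w_j\|,\qquad \hat y=\sum_{j=1}^m\epsilon_j(Xw_j)_+ .$$
Width $n+1$ always attains the minimum.

**Duality:** Put $F(\nu)=\max_{\|u\|\le1}|\nu^T(Xu)_+|$ and $\mathcal D(\nu)=\nu^Ty-\frac12\|\nu\|^2$. For every network and every $\nu$,
$$\mathcal L=\mathcal D(\nu)+\tfrac12\|y-\hat y-\nu\|^2+\sum_j\big(\beta\|w_j\|-\epsilon_j\nu^T(Xw_j)_+\big).\tag{1}$$
Thus $F(\nu)\le\beta$ implies $p^*\ge\mathcal D(\nu)$. At an optimum, the residual $\nu=y-\hat y$ satisfies $F(\nu)\le\beta$ and every summand in (1) vanishes (Pilanci & Ergen, 2020).

**Assumption on training data:** (A1) The entries of $X$ are i.i.d. $\mathcal N(0,1/d)$. For unit-variance entries, multiply $\beta$ by $\sqrt d$. Except in Theorem 2.5, $y$ is deterministic.

Let $y^+$ and $y^-$ be the positive and negative parts of $y$, and define
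$$Y=\max\{\|y^+\|,\|y^-\|\},\qquad b=\beta/Y,\qquad d^*=2(Y+\beta)^2\log n .$$
When $n=o(d)$, the zero network becomes optimal at $b=1+o(1)$.

**Hardness assumption:** Fix an integer $K$, a number $\delta\in(0,1)$, and a continuous $q:[0,1]\to(0,1)$. Put $q_i=q(i/N)$. For $i\le N$ and $k\le K$, draw independent $B_{ik}\sim\mathrm{Bernoulli}(q_i)$, and set $Z_{ik}=(B_{ik}-q_i)/\sqrt{Nq_i(1-q_i)}$.

(A2) Along no sequence $N\to\infty$ can a polynomial-time algorithm with advice distinguish, with vanishing error, $\lfloor(1-\delta)N\rfloor$ samples of $\mathcal N(0,I)$ from as many samples of $\mathcal N(0,I-(1-\delta^3)ZZ^T)$.

The second covariance is replaced by $I$ in the unlikely event that it is indefinite. This is the negatively spiked Wishart model below its spectral threshold, for which Bandeira et al. (2020; 2021a) prove low-degree lower bounds. Their spikes have identically distributed rows. Ours have independent bounded rows with a common mean and covariance, so (A2) is a variant of their conjecture. Only Theorem 2.3 uses it.

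### 2.2 Overview of Theoretical Results

**Theorem 2.1.** *Assume (A1), $\min_i|y_i|\ge1$, $0<\beta\le Y$, and $d\ge(1+\varepsilon)d^*$ for a fixed $\varepsilon>0$. With high probability, the optimal network is unique up to splitting neurons and has at most one neuron of each sign. The convex program (2) computes it, and the inequalities (3) certify it.*

**Theorem 2.2.** *Assume (A1), $y\in\{\pm1\}^n$, and $d=\lfloor\gamma d^*\rfloor$, with $b,\gamma\in(0,1)$ fixed. With high probability, no network with at most one neuron of each sign is optimal.*

A more elaborate convex program might still be exact below $d^*$. Call a polynomial-time algorithm a *certifier* if its output is at most $p^*$ on every input. This includes any tractable relaxation that gives a lower bound. Theorem 2.1 provides a certifier that is exact with high probability.

**Theorem 2.3.** *Assume (A1) and (A2). Let $y\in\{1,2\}^n$ have at least $n/3$ ones, and let $d=\lfloor\gamma d^*\rfloor$, with $b,\gamma\in(0,1)$ fixed. For every $\eta>0$, no certifier outputs at least $p^*-n^{1-3\gamma/2-\eta}$ with high probability.*

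**Remark 2.4.** For these labels, Theorems 2.1 and 2.3 determine the threshold for certified exact training, including its constant. The threshold increases with $\beta$, so stronger weight decay can destroy the sparse optimum.

Some restriction on the labels is needed in every polynomial dimension.

**Theorem 2.5.** *Assume (A1) and $n^{\eta}\le d\le n^{1/\eta}$ for a fixed $\eta>0$. There is a constant $C$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has the following property: with probability at least $0.9$ over $X$, it approximates $p^*$ within a factor $1+n^{-C}$ for all $y\ge0$ and $\beta>0$.*

In particular, the guarantee of Kim and Pilanci cannot be improved to a fully polynomial approximation scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 2.3 Notations for Proof

We write $c=n/d$, $G=XX^T$ and $W=G-I$. The entrywise product is $\circ$, and matrix norms are operator norms. Constants $C$ may depend on the fixed parameters. "With high probability" means with probability $1-o(1)$ as $n\to\infty$. We suppress rounding errors: convex programs and scalar equations are solved to exponential accuracy.

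### 2.4 Overall Proof Strategy

For orthogonal data, the positive neuron fires exactly on the positive labels. For Gaussian data, each point also feels a *field* from its correlations with the others. If this field is sufficiently negative, it pays to switch the point off in a small part of the neuron. The first such point appears at $d^*$.

At $d=\gamma d^*$ there are $n^{1-\gamma+o(1)}$ such points. A tractable calculation predicts how often each is switched off. Deciding which ones to switch off together is a random quadratic problem. In suitable units it gains at most $\sqrt2$, whereas a quietly planted instance gains nearly $\pi/2$.

## 3. Guarantees for the Two-Neuron Program

### 3.1 Warmup: A Deterministic Certificate

Let $s_i=\operatorname{sign}y_i$, and consider the convex program
$$\min_{w_+,w_-}\ \tfrac12\sum_i\Big(|y_i|-x_i^Tw_{s_i}+(x_i^Tw_{-s_i})_+\Big)_+^2+\beta(\|w_+\|+\|w_-\|).\tag{2}$$
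At a solution, let $\lambda_i\ge0$ be the quantity squared in the $i$th term. For $s=\pm$, put $\alpha^s_i=\lambda_i$ if $s_i=s$, and $\alpha^s_i=-t_i$ otherwise. Here the numbers $t_i\in[0,\lambda_i]$ are chosen to minimize $\|X^T\alpha^s\|$.

With $\theta_s=\|w_s\|/\beta$, the optimality conditions of (2) give $w_s=\theta_sX^T\alpha^s$ and $\|X^T\alpha^s\|\le\beta$. Equality holds if $\theta_s>0$.

**Proposition 3.1.** *For any $X$, suppose that*
$$\lambda_i>0\quad\text{and}\quad2(G\alpha^{s_i})_i>\|G\|\lambda_i\qquad\text{for all }i.\tag{3}$$
*Then the network $(Xw_+)_+-(Xw_-)_+$ is the unique global optimum, up to splitting neurons.*

### 3.2 Scale of the Fields for Random Data

Define the fields $f^s=W\alpha^s$. For a point $i$ with $s_i=s$, the optimality conditions read
$$\lambda_i=\max\Big\{0,\ \frac{|y_i|-\theta_sf_i^s}{1+\theta_s},\ \frac{|y_i|-\theta_sf^s_i+\theta_{-s}f_i^{-s}}{1+\theta_++\theta_-}\Big\},\qquad t_i=\min\{(f_i^{-s})_+,\lambda_i\}.\tag{4}$$
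The second formula is the optimality condition for $t_i$. The first then solves
$$\lambda_i=\big(|y_i|-\theta_s(\lambda_i+f_i^s)+\theta_{-s}(f_i^{-s}-\lambda_i)_+\big)_+ .$$

Write (4) as $\alpha=\Phi_\theta(W\alpha)$. The map $\Phi_\theta$ is $2$-Lipschitz, so there is a unique solution $\alpha(\theta)$ when $\|W\|<1/2$. Put $a_s=1/(1+\theta_s)$, so that $\Phi_\theta(0)=(a_sy^s)_{s=\pm}$. Call $\theta$ *admissible* if $a_s\|y^s\|\le2\beta$ for both signs.

**Proposition 3.2.** *Assume (A1) and $c\to0$. Let $g_i^s=\sum_{l\ne i}y^s_l\,x_i^Tx_l$. With high probability, uniformly over $i$, $s$ and admissible $\theta$, the fields of $\alpha(\theta)$ satisfy*
$$f_i^s=a_sg_i^s+o\big(\beta\sqrt{\log n/d}\big)+o(\lambda_i).$$

### 3.3 Connection to the MAX-CUT Problem

For $y\ge0$ we have $F(y)^2=\max_{s\in\{0,1\}^n}(y\circ s)^TG(y\circ s)$. Although $G$ is random, the weights $y$ alone can encode a graph.

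**Proposition 3.3.** *Assume (A1). Given a graph on $k$ vertices, an integer $j$, and $X$ with $\min(n,d)\ge k^{180}$, one can compute polynomially bounded $y\ge0$ and $\beta$ in polynomial time with the following property. With probability tending to one as $k\to\infty$, $F(y)^2\ge\beta^2+d^{-1/2}$ if the graph has a cut of size at least $j$, and $F(y)\le\beta$ otherwise.*

## 4. Extension Below the Threshold

This section uses the parameters of Theorem 2.3, so $c\asymp1/\log n$.

### 4.1 The Mean-Field Point

For $\theta>0$, put $a=1/(1+\theta)$ and $\tau=a/(1+a)$. Given a field $f_i$, define a residual $\lambda_i$ and a switch-off probability $p_i$ by
$$(\lambda_i,p_i)=\begin{cases}(ay_i-(1-a)f_i,\ 0)&f_i\ge-\tau y_i,\\[2pt] \big(-2f_i,\ 1-\frac{y_i+2f_i}{\theta|f_i|}\big)&-y_i/2<f_i<-\tau y_i,\\[2pt] (y_i,\ 1)&f_i\le-y_i/2.\end{cases}$$
These are Lipschitz functions of $f_i$, and $y_i-\lambda_i=\theta(1-p_i)(\lambda_i+f_i)$.

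**Definition 4.1.** A *mean-field point* is a solution of
$$\alpha=(1-p)\circ\lambda,\qquad f=W\alpha,\qquad\beta^2=\alpha^TG\alpha+\sum_ip_i(1-p_i)\lambda_i^2 .$$
Its value is $V=\mathcal D(\lambda)$.

Let $\psi=(W-(1-b)W^2+(1-b)^2W^3)y$. Number the points with label $1$ in increasing order of $\psi_i$, and let $A$ consist of the first $N$ of them.

**Proposition 4.2.** *Fix $\varepsilon\in(0,0.01]$. There are deterministic $N=n^{1-\gamma+o(1)}$ and $\rho\asymp c$ such that, with high probability under (A1), a polynomial-time procedure finds a mean-field point and a set $E$ with these properties.*

- *(R1) $a=b+o(1)$, and at most $n^{1-0.8\gamma}$ points have $|f_i|\ge0.9\tau$.*
- *(R2) $|E|\le c^{10}N$. Off $E$ we have $|f_i|\le\tau+o(1)$. On $A\setminus E$ we have $f_i=-\tau+o(1)$. Off $A\cup E$ we have $f_i\ge-\tau y_i+c^{5/4}$.*
- *(R3) $\sum_{i\in A}|p_i-\rho\log(N/i)|\le2\varepsilon\rho N$ and $\|p\|^2\le C\rho^2N$.*

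These properties can be checked in polynomial time, once the $o(1)$ terms are fixed as slowly vanishing sequences.

### 4.2 Hiding a Matrix in the Data

A GOE matrix is symmetric Gaussian, with variance $1$ off the diagonal and $2$ on it.

**Proposition 4.3.** *There is a randomized polynomial-time map from symmetric $N\times N$ matrices $M$ to matrices $X$ such that $X$ satisfies (A1) when $M$ is GOE. Whenever $\|M\|\le3\sqrt N$ and $\max_i|M_{ii}|=o(\sqrt N)$, with high probability*
$$\|W\|\le4\sqrt c,\qquad\|W_{SS}\|\le C\log n\sqrt{|S|/d}\ \text{ for all }|S|\ge N,\qquad\Big\|W_{AA}-\tfrac{M}{\sqrt d}\Big\|=o\big(\sqrt{N/d}\big).\tag{5}$$

The matrix $M$ influences $p^*$ at the scale
$$\mathcal E=2\theta\tau^2\rho N\sqrt{N/d}=n^{1-3\gamma/2+o(1)} .$$

**Proposition 4.4.** *Suppose that (R1)–(R3) and (5) hold, and that $\|M\|\le3\sqrt N$.*

1. *If $x^TMx\le1.415\sqrt N\|x\|^2$ for all $x\ge0$, then $p^*\ge V-1.5\,\mathcal E$ for large $n$.*
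2. *Let $\chi\in\{0,1\}^n$ be random with $\mathbb E\chi=p$, and put $\xi=(p-\chi)\circ\lambda$. Then $p^*\le V-\frac\theta2\mathbb E\,\xi^TW\xi+o(\mathcal E)$.*

### 4.3 Proof of the Main Results

Theorems 2.1 and 2.2 follow by comparing the extreme fields of Proposition 3.2 with $b/(1+b)$. For Theorem 2.3, we build $M$ from the samples in (A2), so that the two hypotheses fall under the two parts of Proposition 4.4. Theorem 2.5 follows from Proposition 3.3. Appendix D gives the details.

## 5. Conclusion

Exact convex training on Gaussian data has a threshold at $d^*=2(Y+\beta)^2\log n$, and it is NP-hard if the labels are unrestricted. Two questions remain. Our certification lower bound covers positive labels; for mixed signs we prove only the structural transition. We also do not exclude an algorithm that finds the optimum below $d^*$, for labels independent of the inputs, without certifying it.

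## A. Useful Lemmas

The first two facts are standard; see Vershynin (2018).

**Lemma A.1.** *The singular values of a standard Gaussian $k\times l$ matrix, $k\le l$, lie within $\sqrt k+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$. Hence, under (A1) with $c\to0$, with high probability $\|W\|\le3\sqrt c$ and $\|W_{SS}\|\le C\sqrt{|S|\log n/d}$ for all $S$.*

**Lemma A.2** (Dudley's bound and concentration). *Let $v$ be an $L$-Lipschitz map from a subset of $[0,2]^8$ into the centered Euclidean ball of radius $\sigma\le L$. For standard Gaussian $g$, we have $\sup|g^Tv|\le CL+\sigma t$ with probability at least $1-2e^{-t^2/2}$.*

**Lemma A.3** (Gaussian conditioning; Bolthausen, 2014). *Suppose a Gaussian matrix $X$ is queried adaptively through products $X^Tu$ and $Xv$. Let $P$ and $P'$ project onto the spans of the queried $u$'s and $v$'s. Given the answers, $(I-P)X(I-P')$ has the law of $(I-P)\tilde X(I-P')$ for an independent copy $\tilde X$.*

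**Lemma A.4** (Bartlett decomposition and triangular truncation). *A standard Gaussian $N\times d$ matrix has the law of $(D+L)O$, with independent factors. Here $D$ is diagonal with $D_{ii}^2\sim\chi^2_{d-i+1}$, $L$ is strictly lower triangular with standard normal entries, and $O$ has uniformly random orthonormal rows. The strictly lower triangular part of any $N\times N$ matrix $M$ has norm at most $C\log N\,\|M\|$.*

**Lemma A.5** (Montanari & Richard, 2016). *For GOE $M$, with high probability $x^TMx\le(\sqrt2+o(1))\sqrt N\|x\|^2$ for all $x\ge0$.*

## B. Proofs in Section 3

**Proof of Proposition 3.1.** Put $\nu_i=s_i\lambda_i$. For a unit vector $u$, let $S=\{i:s_i=+,\ x_i^Tu<0\}$, and let $\lambda_S$ be $\lambda$ set to zero off $S$. Since $-\lambda_i(z)_+\le-t_iz$,
$$\nu^T(Xu)_+\le(\alpha^+-\lambda_S)^TXu .$$
Moreover,
$$\|X^T(\alpha^+-\lambda_S)\|^2\le\beta^2-\sum_{i\in S}\lambda_i\big(2(G\alpha^+)_i-\|G\|\lambda_i\big).$$
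By (3), $\nu^T(Xu)_+\le\beta$, and equality requires $u=X^T\alpha^+/\beta$. The same argument applies to $-\nu$, so $F(\nu)\le\beta$.

Also by (3), $x_i^Tw_{s_i}\ge0$ and $\lambda_i>0$. Thus the residual of the network is $\nu$. The optimality condition for $t$ gives $s\nu^T(Xw_s)_+=(\alpha^s)^TXw_s=\beta\|w_s\|$. Identity (1) now proves optimality.

By (1), any other optimum has the same fit and uses only these two signed directions. It also has the same total norm. The two feature vectors are nonnegative, so these conditions determine both amplitudes. ∎

**Proof of Proposition 3.2.** Work on the event $\|W\|\le3\sqrt c$. Let $\alpha^{(i)}(\theta)$ solve the system with point $i$ deleted. Deleting $i$ perturbs the other fields by a vector of norm at most $C\sqrt c\,\lambda_i$. By contraction, $\|\alpha_{-i}-\alpha^{(i)}\|\le C\sqrt c\,\lambda_i$. Hence
$$f_i^s=x_i^TX_{-i}^T\alpha^{(i),s}+O(\sqrt c\,\lambda_i).$$

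Contraction also shows that $\Delta(\theta)=\alpha^{(i)}(\theta)-\Phi_\theta(0)_{-i}$ has norm at most $C\sqrt c\,\beta$. By (4), $\Delta$ is $C\beta$-Lipschitz in the eight parameters
$$\frac{a_s\|y^s\|}\beta,\quad\frac{\|y^s\|}{\beta(1+\theta_++\theta_-)},\quad\frac{\theta_s}{1+\theta_s},\quad\frac{\theta_s}{1+\theta_++\theta_-}\qquad(s=\pm),$$
which lie in $[0,2]$. The family $\Delta$ is independent of $x_i$. Lemma A.2, applied given $X_{-i}$, yields
$$\sup_\theta|x_i^TX_{-i}^T\Delta^s(\theta)|\le C\beta\big(1+\sqrt{c\log n}\big)/\sqrt d$$
with probability $1-O(n^{-2})$. A union bound over $i$ and $s$ finishes the proof. ∎

**Proof of Proposition 3.3.** Take disjoint index sets $I_1,I_2,I_3$ of sizes $k$, $J=k^{20}$ and $R=J^3$. Write $I=I_1\cup I_2$. All remaining points get label zero.

*Encoding the graph.* Let $L$ be the graph Laplacian, so that $\|L\|\le k$. For $l\in I_2$, the vectors $g_l=\sqrt d\,G_{I_1I_1}^{-1/2}X_{I_1}x_l$ are independent standard Gaussians in $\mathbb R^k$. Set
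$$y_i=1\ \ (i\in I_1),\qquad y_l=J^{-3/4}g_l^TLg_l\ \ (l\in I_2).$$
For $\sigma\in\{\pm1\}^k$,
$$\mathbb E\big[g^TLg\,|g^T\sigma|\big]=\sqrt{2k/\pi}\,\big(\operatorname{tr}L+\sigma^TL\sigma/k\big).$$
With high probability $\|g_l\|^2\le4k$ for every $l$. By Hoeffding's inequality for the truncated terms, the empirical mean is within $Ck^{3.5}/\sqrt J$ of this expectation for all $\sigma$.

Define $\Xi=\max_{\sigma\in\{\pm1\}^I}\sum_{i\ne l}y_iy_l\sigma_i\sigma_lG_{il}$. By Lemma A.1, pairs within $I_1$ or within $I_2$ contribute $O(k^4/\sqrt d)$. Optimizing the signs on $I_2$ in the cross terms gives
$$\sqrt d\,\Xi=2k^5\sqrt{2k/\pi}\,\big(\operatorname{tr}L+4\operatorname{maxcut}/k\big)+O(k^4).\tag{6}$$
One extra cut edge changes the main term by order $k^{4.5}$, which dominates the error.

*Centering.* We choose $y_{I_3}$ so that $v=X_{I_3}^Ty_{I_3}+\frac12X_I^Ty_I$ is orthogonal to the rows in $I$. Let $H=X_IX_{I_3}^T$, let $P$ project onto $\ker H$, and put
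$$y_{I_3}=d\,P\mathbf 1-\tfrac12H^\dagger G_{II}y_I .$$
The kernel is uniformly random, so $\|P\mathbf 1-\mathbf 1\|_\infty\le CJ/\sqrt R$. Also $\sigma_{\min}(H)\ge\frac12\sqrt{R/d}$. Hence every label in $I_3$ is $(1+o(1))d$.

The off-diagonal Gram entries on $I\cup I_3$ are $O(\sqrt{\log R/d})=o(1/R)$. Therefore setting $s_l=1$ for $l\in I_3$ always increases $(y\circ s)^TG(y\circ s)$. Writing $s=(1+\sigma)/2$ on $I$ gives
$$F(y)^2=\|v\|^2+\tfrac14\sum_{i\in I}y_i^2G_{ii}+\tfrac14\Xi .$$
Define $\beta^2$ by this formula, using the main term of (6) with $j-\frac12$ in place of the maximum cut. ∎

## C. Proofs in Section 4

**Proof of Proposition 4.2.** *The linear model.* Let $\mu$ be the spectral measure of $W$ at $y/Y$. With high probability it is supported in $[-3\sqrt c,3\sqrt c]$. Its first four moments are the Marchenko–Pastur values $0,c,c^2,2c^2$, up to $o(c^2)$.

Let $\varphi$ be a function, possibly depending on $\mu$, with mean $m$ and variance $\sigma^2$ under $\mu$. Rotation invariance gives
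$$\varphi(W)y=my+\sigma Ye,\tag{7}$$
where $e$ is uniform on the unit sphere of $y^\perp$ and independent of $\mu$. In particular, $\|\varphi(W)y\|_\infty\le C\sqrt{\log n}\,\sup|\varphi|$. This holds simultaneously over any family of polynomial size, and so uniformly in $\theta$ below, by a grid argument.

Put $\lambda^\theta=(I+\theta G)^{-1}y$. Then $W\lambda^\theta=\varphi_\theta(W)y$, where $\varphi_\theta(x)=ax/(1+(1-a)x)$. Let $\theta^\circ$ solve $(\lambda^\theta)^TG\lambda^\theta=\beta^2$, and put $f^\circ=W\lambda^{\theta^\circ}$. Taylor expansion and (7) give
$$a^\circ=b+C_1c+o(c),\qquad\|f^\circ-a^\circ\psi\|_\infty=O(c^{3/2}).$$

Let $\omega_i=-f_i^\circ-\tau^\circ$. Apply (7) to $\psi$, and couple $-\sqrt n\,e$ with i.i.d. standard normals $\zeta_i$. Uniformly over points with label $1$,
$$\omega_i=(1+o(1))\frac{bY}{\sqrt d}(\zeta_i-t)+o(c),\qquad t=\frac{(1+C_2c)\sqrt d}{(1+b)Y}.$$
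Here $C_1$ and $C_2$ depend only on $b$. For label $2$ there is an additional shift $O(c)$.

Let $n_0$ be the number of ones in $y$ times $\mathbb P(\zeta_1>t)$, and take $N=\lceil e^\varepsilon n_0\rceil$. Since $t^2/2=\gamma\log n+O(1)$, we have $N=n^{1-\gamma+o(1)}$. Gaussian tail estimates and the law of large numbers give the following facts with high probability.

- For the ranked points, $\omega_i=\rho'(\log(n_0/i)+o(1))$ uniformly for $i/n_0$ in compact subsets of $(0,\infty)$. Here $\rho'=bY/(t\sqrt d)\asymp c$.
- At most $CN$ points have $\omega_i>-2c$, and $\sum_i(\omega_i+2c)_+^2\le Cc^2N$.
- At most $Ne^{-c^{-1/3}}$ points have $|f_i^\circ|\ge\tau^\circ+\sqrt c$.
- At most $\frac12n^{1-0.8\gamma}$ points have $|f_i^\circ|\ge0.895\,\tau^\circ$.

*Existence.* Let $|\theta-\theta^\circ|\le n^{-\gamma/3}$, so that $\|W\lambda^\theta-f^\circ\|_\infty\le n^{-\gamma/4}$. The first two equations of Definition 4.1 have a unique solution by contraction. They can be written as
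$$(I+\theta G)\alpha=y-r,\qquad|r_i|+p_i\le C(-f_i-\tau)_+ .$$
Thus $f-W\lambda^\theta=-\varphi_\theta(W)r$. The second fact gives $\|r\|+\|p\|\le Cc\sqrt N+C\sqrt c\,\|r\|$. Hence
$$\|r\|+\|p\|\le Cc\sqrt N,\qquad\|f-W\lambda^\theta\|^2\le Cc^3N .$$

The right side of the third equation therefore differs from $(\lambda^\theta)^TG\lambda^\theta$ by $O(\sqrt{nN})$. The latter has derivative of order $-n$ in $\theta$. So the third equation has a root in our interval, which bisection finds. The fourth fact gives (R1).

*Exceptional points.* Let
$$E=\{i:|f_i^\circ|\ge\tau^\circ+\sqrt c\ \text{ or }\ |f_i-f_i^\circ|\ge c^{4/3}\}.$$
Write $\varphi_\theta(W)=\bar mI+\Gamma$, with $\Gamma$ traceless and $\bar m=O(c)$. The matrix $\Gamma$ is orthogonally invariant. Concentration on the sphere and a net of sparse vectors give $\|\Gamma_{SS}\|\le C\sqrt{|S|\log n/n}$ for all $S$ and $\theta$.

By the bounds above, both $\operatorname{supp}r$ and $T=\{i:|(\Gamma r)_i|\ge c^{3/2}\}$ have size at most $CN$. Consequently $c^3|T|\le C(N\log n/n)\|r\|^2$, so $|T|\le Nn^{-\gamma/2}$.

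If $i\notin T$ and $|f_i^\circ|<\tau^\circ+\sqrt c$, then
$$|f_i-f_i^\circ|\le n^{-\gamma/4}+c^{3/2}+Cc\big(\sqrt c+|f_i-f_i^\circ|\big).$$
Hence $i\notin E$, which proves $|E|\le c^{10}N$. The first fact now gives the rest of (R2).

On $A\setminus E$ we have $p_i=(C_3+o(1))(\omega_i)_++o(c)$, for some $C_3=C_3(b)>0$. Take $\rho=C_3\rho'$. Any $o(N)$ indices contribute $o(\rho N)$ to $\sum p_i$, by Cauchy–Schwarz. This proves (R3). ∎

**Proof of Proposition 4.3.** Draw a Gaussian $X^0$, with corresponding matrix $W^0$. Let $U$ be the Gram–Schmidt basis of $y,W^0y,(W^0)^2y,(W^0)^3y$. Let $P$ project onto its first three vectors, and let $P'$ project onto the range of $(X^0)^TP$. The set $A$ is determined by the products $(X^0)^TP$ and $X^0P'$.

Draw $\tilde X$ with independent Gaussian rows off $A$. On $A$, put $\tilde X_A=(D+L)O/\sqrt d$ as in Lemma A.4, with $L$ the strictly lower triangular part of $M$. Output
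$$X=X^0P'+(I-P)\tilde X(I-P').$$
This matrix has the same products, so it has the same $\psi$ and $A$. If $M$ is GOE, Lemmas A.3 and A.4 show that $X$ satisfies (A1).

Replacing a GOE input by $M$ changes $\tilde X$ and $X$ by $O(\log n\sqrt{N/d})$ in norm. The first two bounds in (5) thus follow from Lemma A.1. Expanding $(D+L)(D+L)^T$ gives
$$\tilde X_A\tilde X_A^T=I+M/\sqrt d+o\big(\sqrt{N/d}\big).$$

The range of $X^0P'$ lies in that of $U$. Each term of $G_{AA}-\tilde X_A\tilde X_A^T$ is therefore bounded by a constant times a product of two of the norms $\|U_A\|$, $\|\tilde X_AP'\|$ and $\|\tilde X_A\tilde X^TP\|$, possibly repeated.

The entries of $U$ are $O(\sqrt{\log n/n})$ by rotation invariance. Together with Lemma A.1, applied conditionally on $X^0$, this bounds each of the three norms by $n^{o(1)}\sqrt{N/n}$. The products are $o(\sqrt{N/d})$. ∎

**Proof of Proposition 4.4.** We repeatedly use $n^{o(1)}N^2/d=o(\mathcal E)$.

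Let $\chi\in\{0,1\}^n$ vanish wherever $\lambda_i<0$. Put $\alpha_\chi=(1-\chi)\circ\lambda=\alpha+\xi$ and $\kappa_i=|\lambda_i(\lambda_i+2f_i)|$. Expanding around $\alpha$ and using Definition 4.1 gives
$$Q(\chi):=\alpha_\chi^TG\alpha_\chi=\beta^2-\sum_i\kappa_i|\chi_i-p_i|+\xi^TW\xi,\qquad\lambda^T(y-\lambda)=\theta\beta^2 .\tag{8}$$
By (R2), $\lambda_i\asymp1$ off $E$. Off $A\cup E$ we have $p_i=0$ and $\kappa_i\ge c^{5/4}/C$. Also $\kappa_i\ge1/C$ whenever $|f_i|<0.9\tau$.

*Part 1.* Let $A'=A\setminus E$ and $\Lambda=1.43\sqrt{N/d}$. We use the dual vector $\nu=\lambda+v$, where
$$v_i=\frac{\Lambda\lambda_i^2}{2(\lambda_i+f_i)}\ \text{ on }A',\qquad v_i=0\ \text{ elsewhere}.$$
Then $\|v\|^2=o(\mathcal E)$. With $\tilde\xi=\xi+(1-\chi)\circ v$, identity (8) gives
$$\|X^T((1-\chi)\circ\nu)\|^2=\beta^2+\Lambda\sum_{A'}(1-\chi_i)\lambda_i^2-\sum_i\kappa_i|\chi_i-p_i|+\tilde\xi^TW\tilde\xi+o(\mathcal E).\tag{9}$$

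Write $\tilde\xi=h-x-x'$. Here $x\ge0$ is $\chi\circ\lambda$ restricted to $A'$, and $x'$ is its restriction off $A\cup E$. The remainder $h$ is supported on $A\cup E$, and $\|h\|^2\le C\rho^2N$.

By (5) and $|E|\le c^{10}N$, the coordinates in $E$ contribute $o(\mathcal E)$ to $(h-x)^TW(h-x)$. On $A$, the hypothesis on $M$ and Young's inequality apply. Together they give
$$(h-x)^TW(h-x)\le\Lambda\|x\|^2+o(\mathcal E).$$

Let $x'$ have $m$ nonzero entries.

- If $m\le n^{1-\gamma/2}$, the terms containing $x'$ are at most $C\log n\sqrt{(N+m)/d}\,(\sqrt{Nm}+m)\le c^2m+o(\mathcal E)$.
- If $m>n^{1-\gamma/2}$, they are at most $C\sqrt c\,m$. By (R1), at least $m/2$ of these points have $\kappa_i\ge1/C$.

In both cases the $\kappa$ sum in (9) absorbs these terms. Thus (9) is at most $\beta^2+\Delta$, where $\Delta=\Lambda\sum_{A'}\lambda_i^2+o(\mathcal E)$.

For a unit vector $u$, take $\chi_i=\mathbb 1(\nu_i\ge0,\ x_i^Tu<0)$. Then $\nu^T(Xu)_+\le((1-\chi)\circ\nu)^TXu$. The negative part of $\nu$ has norm at most $\|f\|=o(\beta)$. Hence $F(\nu)^2\le\beta^2+\Delta$.

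Finally, $\mathcal D(\nu)=V+\frac\theta2\Lambda\sum_{A'}(1-p_i)\lambda_i^2+o(\mathcal E)$. Multiplying $\nu$ by $(1+\Delta/\beta^2)^{-1/2}$ makes it feasible. By (8), this lowers $\mathcal D$ by $\theta\Delta/2+o(\mathcal E)$. Since $\lambda_i=2\tau+o(1)$ on $A'$, (R3) gives
$$p^*\ge V-\tfrac\theta2\Lambda\sum_{A'}p_i\lambda_i^2-o(\mathcal E)\ge V-\big(1.43(1+2\varepsilon)+o(1)\big)\mathcal E .$$

*Part 2.* Use one positive neuron $\theta\,\mathbb P(\chi)X^T\alpha_\chi$ for each value of $\chi$. Put $e=W\xi$. The definitions give
$$\hat y=\theta\,\mathbb E(\alpha_\chi+f+e)_+,\qquad y-\lambda=\theta\,\mathbb E(\alpha_\chi+f)_+ .$$
Off $A\cup E$, the number $(\alpha_\chi+f)_i=\lambda_i+f_i$ is deterministic and exceeds a positive constant $c_0$. Also $\mathbb Ee=0$.

Let $S=A\cup E\cup\{i:|e_i|>c_0\}$. The vector $\xi$ is supported on $A\cup E$ and $\|\xi\|^2\le CN$, so $|S|\le3N$. By (5),
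$$\|y-\lambda-\hat y\|^2\le C\,\mathbb E\|e_S\|^2=o(\mathcal E).$$

If $\lambda_i<0$, then $i\in E$ and $\lambda_i+f_i\ge|\lambda_i|/\theta$. Therefore
$$\lambda^T(G\alpha_\chi)_+\ge Q(\chi)-\sum_{\lambda_i<0}|\lambda_i|\big(-(G\alpha_\chi)_i\big)_+\ge Q(\chi)-\theta\|e_S\|^2 .$$
Apply (1) with $\nu=\lambda$, and use $\beta\sqrt Q\le(\beta^2+Q)/2$. This gives $p^*\le V-\frac\theta2\mathbb E(Q-\beta^2)+o(\mathcal E)$. The $\kappa$ sum in (8) vanishes almost surely, because $\kappa_i=0$ whenever $0<p_i<1$. ∎

## D. Proof of the Main Theorems

**Proof of Theorem 2.1.** Since $Y^2\ge n/2$, we have $c\to0$ and $\|\alpha^s\|\le(1+o(1))\beta$. Equation (4) then gives $\|\alpha^s-a_sy^s\|=o(\beta)$. So $\theta$ is admissible, and $a_s\|y^s\|\le(1+o(1))\beta$, with asymptotic equality unless $a_s=1$. In particular, $a_s\ge(1-o(1))b$.

Given the other rows, $g_i^s$ is Gaussian with variance at most $(1+o(1))\|y^s\|^2/d$. Fix $i$, and write $a=a_{s_i}$ and $f=f_i^{s_i}$. Proposition 3.2 and a union bound give, for some fixed $\varepsilon'>0$,
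$$|f|\le(1+o(1))\beta\sqrt{2\log n/d}+o(\lambda_i)\le(1-\varepsilon')\frac a{1+a}+o(\lambda_i).$$

By (4), $\lambda_i\ge a-(1-a)f$, so $\lambda_i>0$. If $f<0$, the last two inequalities imply $2|f|\le\lambda_i-\varepsilon'a+o(\lambda_i)$. They also imply $2|f|\le2a+o(\lambda_i)$.

Use the first bound when $\lambda_i\le4a$ and the second otherwise. In every case $2(\lambda_i+f)\ge(1+\varepsilon'/5)\lambda_i$. Since $\|G\|=1+o(1)$, condition (3) holds, and Proposition 3.1 applies. ∎

**Proof of Theorem 2.2.** Let the positive class be the larger one. Suppose an optimum has at most one neuron of each sign. Let $\nu$ be its residual, and put $\lambda_i=s_i\nu_i$.

Since $G=I+o(1)$, the bound $F(\nu)\le\beta$ forces both the positive and the negative part of $\nu$ to have norm at most $(1+o(1))\beta$. As $b<1$, the positive neuron must be present.

*Local conditions.* Let $u_s$ be the direction of a present neuron. Then $\beta u_s$ maximizes $s\nu^T(Xw)_+-\frac12\|w\|^2$, and it equals $X^T\alpha^s$ for some $\alpha^s$. Perturb it along $X^TG^{-1}e_i$, which changes only the $i$th preactivation. Small steps give $\alpha_i^s\in s\nu_i\,\partial(x_i^Tu_s)_+$. A step of size $|\nu_i|/(G^{-1})_{ii}$ toward the other side of the kink gives
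$$|(G\alpha^s)_i|\ge(\tfrac12-o(1))|\nu_i|\qquad\text{whenever }s\nu_i>0.\tag{10}$$

Put $\theta_s=\|w_s\|/\beta$ and $f=W\alpha$. If the negative neuron is absent, define $\alpha^-$ from $(\lambda)_+$ as in Section 3.1.

Point $i$ obeys (4) unless its own neuron is present and one of the following occurs.

- $\lambda_i\le0$. Then $f_i^{s_i}\ge1/\theta_{s_i}+|\lambda_i|$.
- $\lambda_i>0$ and its own preactivation is nonpositive. Then $\lambda_i\ge1$, and (10) gives $f_i^{s_i}\le-(\frac12-o(1))\lambda_i$.

Call such points *abnormal*. Write $|f_i|=\max_s|f_i^s|$. We obtain $\alpha=\Phi_\theta(W\alpha)+e$, where $e$ is supported on abnormal points and $|e_i|\le C|f_i|$.

As in the previous proof, $\theta$ is admissible, $a_+=b+o(1)$, and $a_-\ge b-o(1)$. Abnormal points therefore have $|f_i^{s_i}|\ge\tau_2-o(1)$, where
$$\tau_2=\min\Big\{\frac12,\frac b{1-b}\Big\}>\tau_1=\frac b{1+b}.$$

*Comparison.* Fix a small $\eta$ with $\tau_1+5\eta<\tau_2$. Let $\hat f=W\alpha(\theta)$. By Proposition 3.2, $\hat f_i^s=a_sg_i^s+o(1)=O(1)$. Let $N_1$ count the points with $|\hat f_i|\ge\tau_1+4\eta$.

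For these points, $|e_i|\le C(1+|f_i-\hat f_i|)$. For all other points, $|e_i|\le C|f_i-\hat f_i|$. Contraction gives $\|f-\hat f\|\le C\sqrt c\,\|e\|$, so $\|f-\hat f\|^2\le N_1$. By Markov's inequality,
$$N_1\le n^{1-\gamma(1+4\eta/\tau_1)^2+o(1)} .$$

Given $v=X^Ty^+$, the numbers $x_i^Tv-\|v\|^2/Y^2$ on the positive class are i.i.d. Gaussians of variance $\|v\|^2/d$, minus their average. So at least $n^{1-\gamma(1+2\eta/\tau_1)^2}$ positive points have $-\hat f_i^+\in[\tau_1+\eta,\tau_1+3\eta]$.

Given the other rows, $g_i^+$ and $g_i^-$ are jointly Gaussian with correlation $o(1)$. For small $\eta$, Markov's inequality shows that only a vanishing fraction of these points have $|\hat f_i^-|>b/2$. The remaining points are polynomially more numerous than $N_1$. Hence some positive point has
$$-f_i^+\in[\tau_1+\eta/2,\ \tau_1+4\eta],\qquad|f_i^-|\le3b/4 .$$

This point is not abnormal, so (4) gives $\lambda_i=a_+-(1-a_+)f_i^+$. Inequality (10) then forces $-f_i^+\le\tau_1+o(1)$, a contradiction. ∎

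**Proof of Theorem 2.3.** In (A2), take
$$q(x)=\zeta\min\{\max\{\log(1/x),\zeta\},\zeta^{-1/2}\}.$$
Choose $\varepsilon$ and $\zeta$ small, then $K$ large, and finally $\delta$ small.

*The test.* Following Bandeira et al. (2020), give $M$ the eigenvalues of an independent GOE matrix. Assign the lowest $\lfloor(1-\delta)N\rfloor$ eigenvalues to a random orthonormal basis of the span of the samples. Assign the others to a random orthonormal basis of its complement.

Build $X$ by Proposition 4.3, and run the procedure of Proposition 4.2. Answer "null" if (R1)–(R3) hold and the certifier returns at least $V-1.52\,\mathcal E$. Otherwise answer "spiked".

*Null case.* The matrix $M$ is GOE, so $X$ satisfies (A1). Lemma A.5 and Proposition 4.4(1) give $p^*\ge V-1.5\,\mathcal E$. A certifier with the stated accuracy therefore makes the test answer "null" with high probability.

*Spiked case.* Let $z$ be a column of $Z$, and let $\mathsf S$ be the matrix whose rows are the samples. With high probability $Z^TZ=I+o(1)$ and $\|\mathsf Sz\|^2\le2\delta^3N$. Lemma A.1, applied on the orthogonal complement of the columns of $Z$, gives $\sigma_{\min}(\mathsf S)\ge\delta\sqrt N/3$.

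So the projection of $z$ onto the sample span has norm $O(\sqrt\delta)$. By the semicircle law,
$$\|Mz-2\sqrt Nz\|\le o_\delta(1)\sqrt N,$$
where $o_\delta(1)\to0$ as $\delta\to0$.

Given $Z$, the law of $M$ is invariant under rotations fixing $Z$. Concentration on the sphere gives $v^TMv=O(\sqrt{\log N})$, with probability $1-O(N^{-2})$, for each fixed unit $v\perp Z$. The rows of $Z$ have norm $O(N^{-1/2})$, so $\max_i|M_{ii}|=o(\sqrt N)$. Thus (5) holds.

Let $\bar q=\int_0^1\sqrt{q(1-q)}$. By the law of large numbers, the columns of $B$ satisfy $B_k-q=\bar q\sqrt NZ_k+v_k+o(\sqrt N)$, with $v_k\perp Z$. Therefore
$$(B_k-q)^TM(B_k-q)\ge(2\bar q^2-o_\delta(1))N^{3/2},\qquad\lim_{\zeta\to0}\frac{2\bar q^2}\zeta=2\Big(\int_0^1\sqrt{\log(1/x)}\,dx\Big)^2=\frac\pi2 .\tag{11}$$

We may assume (R1)–(R3), since otherwise the test is correct. Define a random vector $\chi^0$ on $A$ as follows. On an event $\mathcal A$ of probability $\rho/\zeta$, it is a uniformly chosen column of $B$. Otherwise it is zero.

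For our choice of $\zeta$ and $K$, with high probability $\sum_{i\in A}|\mathbb E\chi_i^0-p_i|\le3\varepsilon\rho N$. Independently add or delete coordinates to obtain $\chi$ with $\mathbb E\chi=p$. This changes at most $3\varepsilon\rho N$ coordinates of $A$ in expectation.

Put $\xi^0=-2\tau\,\mathbb 1_{\mathcal A}(\chi^0-q)$. By (R2) and (R3),
$$\mathbb E\|\xi^0\|^2\le C\rho N,\qquad\mathbb E\|\xi_A-\xi^0\|^2\le C(\varepsilon+\zeta+o(1))\rho N,$$
where $C$ depends only on $b$. The coordinates in $E$ contribute $o(\mathcal E)$ to $\xi^TW\xi$. Hence (5) and (11) give $\frac\theta2\mathbb E\,\xi^TW\xi\ge1.55\,\mathcal E$ when the constants are small enough.

Proposition 4.4(2) now yields $p^*<V-1.52\,\mathcal E$. A certifier never exceeds $p^*$, so the test answers "spiked". This contradicts (A2). ∎

**Proof of Theorem 2.5.** Given a MAX-CUT instance on $k$ vertices, take $n$ to be a sufficiently large power of $k$. Sample $X$ and apply Proposition 3.3.

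If $F(y)\le\beta$, then $p^*=\frac12\|y\|^2$ by (1). If $F(y)^2\ge\beta^2+d^{-1/2}$, a single neuron in a maximizing direction gives
$$p^*\le\tfrac12\|y\|^2-\frac{(F(y)-\beta)^2}{2\|X\|^2}.$$
All quantities are polynomially bounded, so the two cases differ by a relative amount $n^{-O(1)}$. The assumed algorithm would decide MAX-CUT with probability at least $0.9-o(1)$. ∎
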